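# Maximum entropy and the unit of time in compartmental systems with separated time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transit-time density that is a mixture of $d$ exponentials is reproduced by a continuum of $d$-compartment models. The maximum entropy principle (MaxEnt) has been proposed for choosing among such models, and we ask how its choice depends on the unit of time. For long units the choice tends to the parallel model. We prove that for short units it tends to the catenary model, provided the ratios of consecutive decay rates are below a fixed power of the smallest mixture weight. Under this condition, a particle makes more jumps on average in the catenary model than in any other $d$-compartment model with the same density, reversible or not. For two compartments we find the exact condition. If the weights do not increase from fast to slow, and the logarithmic gaps between the rates are large and comparable, we determine the MaxEnt model asymptotically for every unit. It is unique except at $d-1$ critical units, at each of which one compartment abruptly detaches from the chain.

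## 1 Introduction

Tracer and incubation experiments often end with a sum of exponentials fitted to an outflow curve. The number of terms suggests a number of compartments, but the curve does not say how they are connected (Berman and Schoenfeld 1956). Two of the possible structures are classical. In the *parallel* model the compartments exchange nothing. In the *catenary* model they form a chain, neighbors exchange material in both directions, and all input and output occur at one end. These correspond to the Foster and Cauer forms of an electrical network.

Metzler and Sierra (2023) computed the entropy of a particle's path through a compartmental system. They proposed to fix the number of compartments from the measured response and then to select the model by MaxEnt. They treated a two-compartment example numerically and pointed out that global maxima are hard to certify, because the problem need not be convex. They also noted that differential entropy is not scale-invariant. It is well known that MaxEnt for continuous variables depends on a reference measure (Jaynes 1968), and for path entropy this measure is set by the unit of time. Which model, then, is selected for one and the same curve when time is measured in seconds, in years, or in millennia?

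A change of unit adds a multiple of the mean number of jumps to the path entropy. We therefore need to know how few and how many jumps a given curve allows. The closest work we know concerns the lower end. Reinecke et al. (2010) reduce the number of states traversed in representations of acyclic phase-type distributions. Kinetic uncertainty relations bound the number of jumps from below in terms of passage-time fluctuations (Garrahan 2017; Hiura and Sasa 2021). We know of no earlier determination of the upper end.

We determine the upper end for curves with separated decay rates. Gorban and Radulescu (2008) derive the relaxation modes of a known network with separated rate constants. Our problem is the inverse one, and nothing is assumed about the network except its size. We show that the catenary model is the exact and unique maximizer of the number of jumps (Theorem 1). The two classical structures are thus the two limits of MaxEnt (Theorem 2). For nonincreasing weights and large, comparable logarithmic gaps between the rates, we also find the global maxima for all units in between (Theorem 3).

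Section 2 collects the background, and Sect. 3 develops the three theorems. Section 4 treats systems with two and three compartments, and Sects. 5 and 6 discuss the results. The proof of Theorem 3 is in the appendix.

## 2 Mathematical background: equivalent models, fluxes, and path entropy

We first describe the competing models, then express their entropy through fluxes, and finally recall a factorization of the matrix of fluxes. Throughout, $\mathbf 1$ is the vector of ones, $e_k$ is the $k$th unit vector, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1 Compartmental systems with a given transit-time density

An open compartmental system $M=M(u,B)$ is given by $\dot x=Bx+u$. Here $u\ge0$, the matrix $B$ is invertible, $B_{ij}\geq0$ is the rate from $j$ to $i\ne j$, and the exit rates $z=-B^T\mathbf 1$ are nonnegative. We normalize $\mathbf 1^Tu=1$, write $x=-B^{-1}u$ for the equilibrium stocks, and put $X=\operatorname{diag}(x)$. A single particle follows an absorbing Markov chain, and its transit time satisfies $\mathbb P(\mathcal T>t)=\mathbf 1^Te^{tB}u$ (Metzler and Sierra 2018).

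The data are a density
$$
f(t)=\sum_{k=1}^d w_k\mu_ke^{-\mu_kt},\qquad \mu_1>\dots>\mu_d>0,\quad w_k>0,\quad \sum_kw_k=1,
$$
with $d\ge2$. We write
$$
W_k=\sum_{j\ge k}w_j,\qquad w_*=\min_kw_k,\qquad \varepsilon=\max_k\frac{\mu_{k+1}}{\mu_k},\qquad D=\operatorname{diag}(\mu).
$$

Let $\mathcal M(f)$ be the set of all $d$-compartment models with transit-time density $f$. Both $u$ and $B$ are unknown, and models that differ only in numbering are identified. Every such $B$ has eigenvalues $-\mu_1,\dots,-\mu_d$. All stocks are positive, since otherwise fewer than $d$ compartments would produce $d$ exponentials. The set $\mathcal M(f)$ is compact, because the fixed trace bounds the entries of $B$ and the fixed determinant keeps limits invertible.

The parallel model is $M_{\rm par}=M(w,-D)$. The catenary model comes from the classical construction of a Jacobi matrix from spectral data (see de Boor and Golub 1978).

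**Lemma 1.** The set $\mathcal M(f)$ contains a model $M_{\rm cat}$ with tridiagonal $B$, $u=e_1$, and $z=f(0)e_1$.

*Proof.* Let $b_k=(w_k\mu_k/f(0))^{1/2}$ and orthonormalize $b,Db,\dots,D^{d-1}b$. With suitable signs of the basis vectors, $D$ becomes a positive definite tridiagonal matrix $J$ with negative entries next to the diagonal, and $(e^{-tJ})_{11}=f(t)/f(0)$. The vector $v=J^{-1}e_1$ is positive, with $v_1=1/f(0)$. Take $B=-\operatorname{diag}(v)J\operatorname{diag}(v)^{-1}$. Then $z=f(0)e_1$ and $z^Te^{tB}e_1=f(t)$. ∎

### 2.2 Fluxes and path entropy

The *fluxes* of $M$ are the $d(d+1)$ numbers $u_j$, $r_j=z_jx_j$, and $B_{ij}x_j$ for $i\neq j$. They are encoded in
$$
K=-XB^T,\qquad K\mathbf 1=r,\qquad K^T\mathbf 1=u .
$$
The entry $K_{jj}$ is the mean number of visits to compartment $j$. Hence
$$
n(M)=\operatorname{tr}K
$$
is the mean number of jumps after entry, including the exit. It equals $1$ plus the sum of the internal fluxes.

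The time-reversed model $M(r,XB^TX^{-1})$ has stocks $x$ and the matrix $K^T$ in place of $K$ (cf. Commault and Chemla 1993). It also belongs to $\mathcal M(f)$, since its survival function is $x^Te^{tB^T}z=\mathbf 1^Te^{tB}u$.

By Metzler and Sierra (2023, Theorem 2), the path entropy is
$$
\mathbb H(M)=-\sum_ju_j\log u_j+\sum_jx_j\Big[\sum_{i\ne j}B_{ij}(1-\log B_{ij})+z_j(1-\log z_j)\Big].
$$
If the unit of time is multiplied by $\xi>0$, then $B$ becomes $\xi B$. With the input again normalized, the fluxes are unchanged and the stocks are divided by $\xi$. The entropy becomes
$$
\mathbb H_\xi(M)=-\sum_{\text{fluxes }F}F\log F+\sum_jK_{jj}\Big(1+\log\frac{x_j}{\xi}\Big)=\mathbb H(M)-n(M)\log\xi. \tag{1}
$$

A *MaxEnt model for the unit $\xi$* is a maximizer of $\mathbb H_\xi$ on $\mathcal M(f)$. One exists by compactness. The entropy rate per unit time has the same maximizers, because $f$ fixes the mean transit time. The entropy rate per jump of Metzler and Sierra is $\mathbb H_\xi/(n+1)$.

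### 2.3 The highest compartment on a particle's path

Call $K$ a *flux matrix* if it is invertible, has nonpositive off-diagonal entries, and has nonnegative row and column sums. It defines a chain that jumps from $i$ to $j\neq i$ with probability $-K_{ij}/K_{ii}$ and otherwise exits. By invertibility, exit is certain. Let $U_{jk}$ be the probability that the highest index visited is $k$ when the chain starts in $j$, and put
$$
Z=KU,\qquad \omega=\omega(K)=Z^T\mathbf 1=U^Tu,
$$
where $u=K^T\mathbf 1$ and $r=K\mathbf 1$ as before. For a model, $\omega$ is the distribution of the highest compartment on a particle's path. A tilde marks the corresponding objects for $K^T$.

The next lemma is a form of the known probabilistic LU factorization (see Vigon 2013).

**Lemma 2.** The matrix $U$ is the only upper triangular matrix with $U\mathbf 1=\mathbf 1$ for which $KU$ is lower triangular. The off-diagonal entries of $Z$ are nonpositive, $\tilde\omega=\omega$, and
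$$
\tilde U^TKU=\operatorname{diag}(\omega). \tag{2}
$$
For two flux matrices, $\|U-U'\|\le 2d\,\|K^{-1}\|\,\|K-K'\|$.

*Proof.* By definition $U$ is upper triangular and stochastic. Conditioning on the first jump gives $Z_{jk}=0$ for $j<k$. For $j>k$ we have $Z_{jk}=\sum_{i\le k}K_{ji}U_{ik}\le0$. The matrix $\tilde U^TZ=\tilde Z^TU$ is both lower and upper triangular. Its column sums are $\omega$ and its row sums are $\tilde\omega$, which proves (2).

Let the subscript $[k]$ denote restriction to the indices $1,\dots,k$. For any matrix with the stated properties of $U$, the sum $g$ of its first $k$ columns vanishes beyond index $k$ and solves $K_{[k]}g_{[k]}=r_{[k]}$. By the Neumann series, $K_{[k]}$ is invertible and $0\le (K_{[k]})^{-1}\le(K^{-1})_{[k]}$ entrywise. This gives uniqueness. Finally,
$$
K_{[k]}(g-g')_{[k]}=\big((K-K')(\mathbf 1-g')\big)_{[k]},
$$
so $\|g-g'\|\le\sqrt d\,\|K^{-1}\|\|K-K'\|$. Taking differences in $k$ gives the last claim. ∎

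Write $\alpha_j=Z_{jj}$, $\phi_{jk}=-Z_{jk}\geq0$ for $j>k$, and $\Omega_k=\sum_{j\ge k}\omega_j$. Summing a column of $Z$, a row of $Z$, and the columns $j,\dots,d$ of $Z$ gives
$$
\alpha_k=\omega_k+\sum_{j>k}\phi_{jk},\qquad \alpha_j=r_j+\sum_{k<j}\phi_{jk}, \tag{3}
$$
$$
\Omega_j-\alpha_j=\sum_{i>j}\Big(r_i+\sum_{k<j}\phi_{ik}\Big)\ge0. \tag{4}
$$
If all $\omega_k$ are positive, then (2) yields
$$
K=Z\operatorname{diag}(\omega)^{-1}\tilde Z^T,\qquad K_{jj}=\frac{\alpha_j\tilde\alpha_j}{\omega_j}+\sum_{k<j}\frac{\phi_{jk}\tilde\phi_{jk}}{\omega_k}. \tag{5}
$$

For a positive vector $\omega$ and $1\le m\le d$, define $K^{(m)}(\omega)$ by (5) and the first equation of (3), with $\phi_{k+1,k}=\tilde\phi_{k+1,k}=\Omega_{k+1}$ for $k\ge m$ and all other $\phi_{jk},\tilde\phi_{jk}$ zero. This flux matrix has the following structure:

- Each compartment $k<m$ is isolated, with input and output $\omega_k$.
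- Compartments $m,\dots,d$ form a chain, with input and output $\Omega_m$ at compartment $m$.
- In the chain, the flux between $k$ and $k+1$ is $\Omega_k\Omega_{k+1}/\omega_k$ in each direction.

By the uniqueness in Lemma 2, its matrix $U$ is $Z^{-T}\operatorname{diag}(\omega)$, and so $\omega(K^{(m)}(\omega))=\omega$. We abbreviate $K^{(m)}=K^{(m)}(w)$.

## 3 Number of jumps, MaxEnt, and the unit of time

The argument has three stages.

1. For a given distribution $\omega$ of the highest compartment, the chain $K^{(1)}(\omega)$ has the most jumps, and any departure from it causes a proportional loss.
2. If the decay rates are separated, $\omega$ is nearly constant on $\mathcal M(f)$ and varies too slowly to make up for that loss.
3. Equation (1) turns these facts about jumps into facts about MaxEnt.

In Sects. 3.1–3.3, $C$ denotes a number $w_*^{-c}$, where the absolute constant $c>0$ may change from one occurrence to the next. Since $2\le d\le1/w_*$, numerical factors and fixed powers of $d$ can be absorbed into $C$.

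### 3.1 A bound on the number of jumps

**Proposition 1.** Let $K$ be a flux matrix with $\omega=\omega(K)\in[w_*/2,1]^d$. Then
$$
\operatorname{tr}K\le G(\omega)-C^{-1}\|K-K^{(1)}(\omega)\|,\qquad G(\omega):=\sum_k\frac{\Omega_k^2+\Omega_{k+1}^2}{\omega_k}=\operatorname{tr}K^{(1)}(\omega).
$$
If $K$ is tridiagonal and $u_i=r_i=0$ for $i>1$, then $K=K^{(1)}(\omega)$.

*Proof.* Put $\delta=\sum_k[(\Omega_k-\alpha_k)+(\Omega_k-\tilde\alpha_k)]$. By (3) and (4), both $\alpha_k$ and $\tilde\alpha_k$ lie in $[\omega_k,\Omega_k]$. Therefore
$$
\sum_{j>k}\phi_{jk}\tilde\phi_{jk}\le(\alpha_k-\omega_k)(\tilde\alpha_k-\omega_k)\le\Omega_{k+1}^2
$$
and
$$
\Omega_k^2-\alpha_k\tilde\alpha_k=\Omega_k(\Omega_k-\alpha_k)+\alpha_k(\Omega_k-\tilde\alpha_k)\ge\omega_k\big[(\Omega_k-\alpha_k)+(\Omega_k-\tilde\alpha_k)\big].
$$
With (5) we get $\operatorname{tr}K\le G(\omega)-\delta$.

Equation (4) for $j=k+1$ gives $\sum_{i>k+1}\phi_{ik}\le\delta$, and then (3) gives $|\phi_{k+1,k}-\Omega_{k+1}|\le2\delta$. The same holds with tildes. Thus $Z$ and $\tilde Z$ are entrywise within $2\delta$ of the factor of $K^{(1)}(\omega)$, and $\|K-K^{(1)}(\omega)\|\le C\delta$ by (5).

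In the tridiagonal case, $Z=KU$ shows that $\phi_{ik}=0$ for $i>k+1$, and likewise with tildes. Then (4) gives $\delta=0$. ∎

### 3.2 Separated time scales

In this subsection we assume $\varepsilon\le w_*^{c_0}$. The absolute constant $c_0$ is chosen so large that the finitely many requirements of the form $C\varepsilon\le1/2$ in Sects. 3.2 and 3.3 hold. We begin with an elementary case of the coefficient bounds for lacunary sums (Gurariy and Matsaev 1966).

**Lemma 3.** If $|\sum_kb_ke^{-\mu_kt}|\le1$ for all $t\ge0$, then $\max_k|b_k|\le4$.

*Proof.* Let $b^*=\max_k|b_k|$, $t_1=0$, and $t_k=(\mu_{k-1}\mu_k)^{-1/2}$ for $k\ge2$. Then $e^{-\mu_jt_k}$ is within $\sqrt\varepsilon$ of $1$ for $j\ge k$, and within $\sqrt\varepsilon$ of $0$ for $j<k$. Hence $|\sum_{j\ge k}b_j|\le1+db^*\sqrt\varepsilon$ for each $k$. It follows that $b^*\le2+2db^*\sqrt\varepsilon\le2+b^*/2$. ∎

The next lemma says that the factorization (2) is stable.

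**Lemma 4.** Let $K$ be a flux matrix, and let $V,\tilde V$ satisfy $V\mathbf 1=\tilde V\mathbf 1=\mathbf 1$ and $\tilde V^TKV=\operatorname{diag}(v)$. Suppose that $V$, $\tilde V$, $\operatorname{diag}(v)$ and their inverses have norm at most $C$. If the entries of $V$ and $\tilde V$ below the diagonal have modulus at most $\eta$, then
$$
\|U-V\|+\|\tilde U-\tilde V\|+\|\omega-v\|\le C\eta .
$$

*Proof.* We have $\|K\|\le C$, so the left side is at most $C$, and we may assume $C\eta\le 1/2$. Then $V^{-1}$ is within $C\eta$ of the inverse of the upper triangular part of $V$. Consider
$$
E=V^{-1}U=\operatorname{diag}(v)^{-1}\tilde V^TZ .
$$
The first expression bounds the entries of $E$ below the diagonal by $C\eta$. The second does the same above the diagonal. Since $E\mathbf 1=\mathbf 1$, we get $\|E-I\|\le C\eta$ and hence $\|U-V\|\le C\eta$. The same argument applies to $K^T$, and (2) then bounds $\omega-v$. ∎

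From now on, except in Sect. 4.1, compartments are numbered so that $x_1\le\dots\le x_d$. For $M\in\mathcal M(f)$ put $y_j=\mu_jx_j$, and define the matrix $R$ by
$$
e^{tB^T}\mathbf 1=\sum_ke^{-\mu_kt}Re_k .
$$
Then
$$
KR=XRD,\qquad R\mathbf 1=\mathbf 1,\qquad \mathbf 1^TKR=w^T. \tag{6}
$$

**Proposition 2.** Let $M,M'\in\mathcal M(f)$.

(i) We have $\|K^{\pm1}\|\le C$, $C^{-1}\le y_j\le C$, and $\|R-U\|+\|\omega-w\|\le C\varepsilon$.

(ii) We have $\|\omega-\omega'\|\le C\varepsilon\|K-K'\|$. If $K=K'$, then $M=M'$.

*Proof.* (i) Let $\tilde R$ belong to the reversed model. By (6) for both models,
$$
\tilde R^TKR=\tilde R^TXRD=D\tilde R^TXR .
$$
So $\tilde R^TXR$ commutes with $D$ and is diagonal. Taking column sums of $\tilde R^TKR$, we find
$$
\tilde R^TKR=\operatorname{diag}(w),\qquad \tilde R^TXR=\operatorname{diag}(w)D^{-1}. \tag{7}
$$
In particular $R$ is invertible. The components of $e^{tB^T}\mathbf 1$ are probabilities, and so are those of
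$$
u^Te^{tB^T}=\sum_ke^{-\mu_kt}w_ke_k^TR^{-1}.
$$
Lemma 3 gives $\|R^{\pm1}\|\le C$, and likewise $\|\tilde R^{\pm1}\|\le C$. The first identity in (7) now bounds $K^{\pm1}$. The second shows that the ordered singular values of $X$ and $D^{-1}$ agree up to a factor $C$, which bounds $y_j$. For $j>k$, (6) gives
$$
|R_{jk}|=\frac{|(KR)_{jk}|}{x_j\mu_k}\le C\,\frac{\mu_j}{\mu_k}\le C\varepsilon,
$$
and the same holds for $\tilde R$. Lemma 4 with $V=R$ and $\tilde V=\tilde R$ completes (i). In particular $\omega\in[w_*/2,1]^d$, and (2) gives $\|U^{-1}\|,\|\tilde U^{-1}\|\le C$.

(ii) Put $T=RR'^{-1}$, $\tilde T=\tilde R\tilde R'^{-1}$, and $\Delta=\|T-I\|+\|\tilde T-I\|$. Both matrices have row sums $1$, and (7) gives
$$
\tilde T^TKT=K',\qquad \tilde T^TXT=X'.
$$
For $j>k$, the second identity yields
$$
|T_{jk}|=\frac{x_k'}{x_j}\,\big|(\tilde T^{-1}-I)_{kj}\big|\le C\varepsilon\Delta,
$$
and the same bound holds for $\tilde T_{jk}$. We can therefore apply Lemma 4 to $V=TU'$, $\tilde V=\tilde T\tilde U'$, and $v=\omega'$. It gives
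$$
\|U-TU'\|+\|\tilde U-\tilde T\tilde U'\|+\|\omega-\omega'\|\le C\varepsilon\Delta. \tag{8}
$$
Now $T-I=[(TU'-U)+(U-U')]U'^{-1}$, and similarly with tildes. By (8) and Lemma 2,
$$
\Delta\le C\varepsilon\Delta+C\|K-K'\|,
$$
so $\Delta\le C\|K-K'\|$. Inserting this into (8) proves the estimate. If $K=K'$, then $\Delta=0$, so $X=X'$ and $M=M'$. ∎

### 3.3 The model with the most jumps

**Theorem 1.** There are absolute constants $c_0,c_1>0$ such that, for every $d\ge2$ and every $f$ with $\varepsilon\le w_*^{c_0}$,
$$
n(M)<n(M_{\rm cat})\qquad\text{for all }M\in\mathcal M(f)\setminus\{M_{\rm cat}\},
$$
and
$$
\Big|\,n(M_{\rm cat})-1-2\sum_{k=1}^{d-1}\frac{W_kW_{k+1}}{w_k}\Big|\le w_*^{-c_1}\varepsilon .
$$

*Proof.* Let $M'=M_{\rm cat}$, numbered by its stocks. Since $\omega'_k>0$, compartment $k$ can be reached without visiting a higher index. This holds for every $k$, so the indices increase along the chain. Proposition 1 then gives $K'=K^{(1)}(\omega')$.

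The maps $G$ and $K^{(1)}(\cdot)$ have Lipschitz constant at most $C$ on $[w_*/2,1]^d$. For any $M\in\mathcal M(f)$, Propositions 1 and 2(ii) therefore give
$$
\begin{aligned}
n(M)&\le G(\omega)-C^{-1}\|K-K^{(1)}(\omega)\|\\
&\le G(\omega')-C^{-1}\|K-K'\|+C\|\omega-\omega'\|\\
&\le n(M')-(C^{-1}-C\varepsilon)\|K-K'\|.
\end{aligned}
$$
The last bracket is positive by the choice of $c_0$, and $K\neq K'$ unless $M=M'$. The second claim follows from $n(M')=G(\omega')$, Proposition 2(i), and the identity $W_k^2+W_{k+1}^2=w_k^2+2W_kW_{k+1}$. ∎

For equal weights, for example, the largest possible mean number of jumps tends to $(2d^2+1)/3$ as $\varepsilon\to0$.

### 3.4 MaxEnt in different units of time

**Theorem 2.** For every $f$, the MaxEnt models converge to $M_{\rm par}$ as $\xi\to\infty$. If $M_{\rm cat}$ is the only maximizer of $n$, in particular if $\varepsilon\le w_*^{c_0}$, they converge to $M_{\rm cat}$ as $\xi\to0$. Both statements also hold for the maximizers of the entropy rate per jump.

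*Proof.* The functions $\mathbb H$ and $n$ are continuous on the compact set $\mathcal M(f)$. By (1), $\mathbb H_\xi/|\log\xi|$ converges uniformly to $-n$ as $\xi\to\infty$ and to $n$ as $\xi\to0$. Accumulation points of maximizers thus minimize or maximize $n$, respectively. We have $n\geq1$, with equality only if all internal fluxes vanish, that is, only for $M_{\rm par}$. For the rate per jump, replace $n$ by the increasing function $n/(n+1)$ of it. ∎

Under further assumptions we can follow the whole passage from one limit to the other. Put $y^{(m)}_j=w_j$ for $j<m$ and $y_j^{(m)}=W_j^2/w_j$ for $j\ge m$.

**Theorem 3.** Fix weights $w_1\ge\dots\ge w_d>0$ and a number $p\ge1$. Consider rates with $\varepsilon^p\le\mu_{k+1}/\mu_k\le\varepsilon$ for all $k$. If $\varepsilon$ is small enough, depending only on $w$ and $p$, there are *critical units*
$$
\xi_m\in(1/\mu_m,\,1/\mu_{m+1}),\qquad m=1,\dots,d-1,
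$$
with the following properties, where $\xi_0=0$ and $\xi_d=\infty$.

(i) There is exactly one MaxEnt model if $\xi$ is not critical, and there are exactly two if it is.

(ii) For $\xi_{m-1}<\xi<\xi_m$, the MaxEnt model satisfies
$$
K=K^{(m)}+o(1),\qquad \mu_jx_j=y_j^{(m)}+o(1). \tag{9}
$$
At a critical unit $\xi_m$, one of the two models satisfies (9) with $m$ and the other with $m+1$.

(iii) The critical units are
$$
\xi_m=(1+o(1))\,\frac{e}{\mu_m}\left(\frac{w_m\mu_m}{w_{m+1}\mu_{m+1}}\right)^{W_{m+1}/(2W_m)}.
$$

All terms $o(1)$ tend to zero with $\varepsilon$, uniformly in the rates and in $\xi$.

The proof is in Appendix A. In words, the fast compartments work in parallel and the slow ones form a single chain. The unit of time decides where the chain begins.

## 4 Application to particular systems

We first find the exact separation that two compartments require, and then evaluate Theorem 3 for three compartments.

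### 4.1 Two compartments

**Proposition 3.** For $d=2$, the catenary model maximizes $n$ on $\mathcal M(f)$ if and only if $\mu_1/\mu_2\ge1+1/w_1$. In that case it is the only maximizer.

*Proof.* Let $f_0=f(0)$ and $\tau=\mathbb E[\mathcal T]=(\mu_1+\mu_2-f_0)/(\mu_1\mu_2)$. Then $\mu_2<1/\tau<f_0<\mu_1$, and the stated condition is equivalent to $f_0\ge2\mu_2$.

Since $f$ is not exponential, we can number the compartments so that $z_1>z_2$. Put $\sigma=1/(z_1-z_2)$, $P=(\mu_1-z_2)(\mu_2-z_2)$, and $Q=1-\tau z_2$. Applying the Cayley–Hamilton identity for $B^T$ to $\mathbf 1$ gives
$$
B_{21}=(\mu_1-z_1)(z_1-\mu_2)\,\sigma,\qquad B_{12}=P\sigma .
$$
The input is determined by $u^Tz=f_0$. Conversely, these relations force the survival function to solve the correct second-order initial value problem. So $\mathcal M(f)$ is parametrized by the rectangle $f_0\le z_1\le\mu_1$, $0\le z_2\le\mu_2$, and $M_{\rm cat}$ is the corner $(f_0,0)$.

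From $x_1+x_2=\tau$ and $z^Tx=1$ we get $x_1=Q\sigma$. Hence
$$
n=(\mu_1+\mu_2)Q\sigma+(z_2+P\sigma)(\tau-2Q\sigma).
$$
For $z_2=\mu_2$ this increases strictly in $\sigma$. For $z_2<\mu_2$, with $\nu$ running through $\mu_1,\mu_2,1/\tau$,
$$
\frac{\partial n}{\partial\sigma}=PQ\Big(\sum_\nu\frac1{\nu-z_2}-4\sigma\Big)\ge\frac{PQ\,\psi(z_2)}{f_0-z_2},\qquad \psi(\zeta):=\sum_\nu\frac{f_0-\zeta}{\nu-\zeta}-4,
$$
with equality exactly when $z_1=f_0$. A calculation gives $\psi(0)=(2\mu_1-f_0)(f_0-2\mu_2)/(\mu_1\mu_2)$.

If $f_0<2\mu_2$, the derivative is negative at $M_{\rm cat}$, so a slight increase of $z_1$ increases $n$.

If $f_0\ge2\mu_2$, then $\psi(0)\ge0$, and on $[0,\mu_2)$ we have
$$
\psi'(\zeta)=\sum_\nu\frac{f_0-\nu}{(\nu-\zeta)^2}>\frac1{\mu_2-\zeta}-\frac1{\mu_1-\zeta}>0 .
$$
Thus $n$ increases strictly in $\sigma$. Every maximizer has $z_1=f_0$, so only one compartment receives input. The reversed model is also a maximizer, so only one compartment has output. Hence $z_2=0$. ∎

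Some separation is therefore necessary in Theorem 1, and $c_0$ must exceed $1$.

**Example 1.** Let $\mu=(4,1)\,\mathrm{yr}^{-1}$ and $w=(1/2,1/2)$. By Proposition 3 and Theorem 2, the MaxEnt models, converted back to years, tend to
$$
B=\begin{pmatrix}-4&0\\0&-1\end{pmatrix},\ u=\begin{pmatrix}1/2\\1/2\end{pmatrix}
\qquad\text{and}\qquad
B=\begin{pmatrix}-3.4&1.6\\0.9&-1.6\end{pmatrix},\ u=\begin{pmatrix}1\\0\end{pmatrix}
$$
for long and short units, respectively.

### 4.2 A fast, a slow, and a passive compartment

Let $w=(1/2,1/3,1/6)$ and $\mu=(1,\varepsilon,\varepsilon^2)$. As $\varepsilon\to0$, the critical units are
$$
\xi_1\sim e\Big(\frac{3}{2\varepsilon}\Big)^{1/4},\qquad \xi_2\sim\frac e\varepsilon\Big(\frac2\varepsilon\Big)^{1/6}.
$$
Table 1 lists the selected models. When the unit passes $\xi_1$, the inferred stock of the fast compartment drops by a factor that tends to four.

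**Table 1.** Limits of the MaxEnt model as $\varepsilon\to0$.

| Unit | Exchange | Input $u$ | $(\mu_jx_j)_j$ | $n$ |
|---|---|---|---|---|
| $\xi<\xi_1$ | $1\rightleftarrows2\rightleftarrows3$ | $(1,0,0)$ | $(2,\frac34,\frac16)$ | $\frac72$ |
| $\xi_1<\xi<\xi_2$ | $2\rightleftarrows3$ | $(\frac12,\frac12,0)$ | $(\frac12,\frac34,\frac16)$ | $\frac32$ |
| $\xi>\xi_2$ | none | $(\frac12,\frac13,\frac16)$ | $(\frac12,\frac13,\frac16)$ | $1$ |

## 5 Discussion

Under the assumptions of Theorem 3, MaxEnt singles out one model for all but finitely many units. The structure of that model, however, depends on a convention. Two modelers with identical data can conclude that no compartments exchange material, or that all of them do. Equation (1) also shows a remedy: if the total internal flux is measured and imposed as a constraint, the selection no longer depends on the unit.

The factor $\xi$ can also be read as an environmental rate modifier, as in the carbon-cycle example of Metzler and Sierra (2023). A uniform acceleration of a system, with no change in its connections, can then cause a jump in the structure that MaxEnt infers.

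Theorem 1 does not involve entropy. It gives the largest amount of internal exchange that an outflow curve with separated rates can conceal, and to leading order this amount depends only on the weights. The restriction to $d$ compartments is essential. With one more, a compartment can be split into two identical halves that exchange material arbitrarily fast.

The results have three further limitations. First, we have not computed $c_0$, and the threshold in Theorem 3 comes from a compactness argument, so we make no claim about particular measured systems. Second, our data are the transit-time density with unknown allocation of the input. The identification example of Metzler and Sierra fixes the input and observes one stock, which is a different constraint. Third, our proof of Theorem 3 needs the ordering of the weights. If $d=3$ and $w_1<w_2$, attaching compartment 3 to compartment 1 gives a larger $K_{33}$ than any $K^{(m)}$, and Proposition A.1 below fails. Theorems 1 and 2 hold for such weights, but the intermediate units remain open.

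## 6 Conclusions

Among the $d$-compartment models of a mixture of $d$ exponentials with sufficiently separated rates, the parallel model has the fewest jumps and the catenary model has the most. These two are the limits of MaxEnt for long and for short units of time. For nonincreasing weights and large, comparable logarithmic gaps, the passage between them contains exactly $d-1$ abrupt changes. A model identified by path entropy should therefore be reported together with the unit in which the entropy was computed.

## Appendix A: Proof of Theorem 3

The weights $w_1\geq\dots\geq w_d$ are fixed throughout, and $c$ now denotes small positive constants. With $a_j=-\log(\xi\mu_j)$, Eq. (1) reads
$$
\mathbb H_\xi=-\sum_FF\log F+\sum_jK_{jj}(1+\log y_j)+\sum_ja_jK_{jj}. \tag{A.1}
$$
By Proposition 2(i), the first two sums are uniformly bounded for small $\varepsilon$. We first maximize the third sum in the limit $\omega=w$. We then introduce coordinates near its maximizers and restore the other terms.

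Put
$$
\Lambda_m(a)=\sum_ja_jK^{(m)}_{jj},\qquad q_m=\frac{W_mW_{m+1}}{w_m},\qquad \kappa_m=\frac{W_{m+1}}{2W_m}.
$$
The diagonals of $K^{(m)}$ and $K^{(m+1)}$ differ by $q_m+W_{m+1}$ in position $m$ and by $q_m-W_{m+1}=2q_m\kappa_m$ in position $m+1$. They agree elsewhere. Hence
$$
\Lambda_m(a)-\Lambda_{m+1}(a)=2q_m\big[(1-\kappa_m)a_m+\kappa_ma_{m+1}\big]. \tag{A.2}
$$

**Proposition A.1.** Let $a\in\mathbb R^d$ be strictly increasing, or constant and nonzero. Let $I(a)$ be the set of $m$ that maximize $\Lambda_m(a)$. There is $c=c(a,w)>0$ such that every flux matrix with $\omega(K)=w$ satisfies
$$
\sum_ja_jK_{jj}\le\max_m\Lambda_m(a)-c\min_{m\in I(a)}\|K-K^{(m)}\|.
$$

*Proof.* Let $\ell$ be the number of negative entries of $a$, and let $a_k^\pm=\max(\pm a_k,0)$. By (3) and (4),
$$
w_k+\sum_{j>k}\Big(\phi_{jk}+\tilde\phi_{jk}+\frac{\phi_{jk}\tilde\phi_{jk}}{w_k}\Big)\le\frac{\alpha_k\tilde\alpha_k}{w_k}\le\frac{W_k^2}{w_k}-\sum_{i<k}\phi_{k+1,i},
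$$
where the last sum is zero for $k=d$. In (5) we use the left inequality for $k\le\ell$ and the right one for $k>\ell$. This gives
$$
\sum_ja_jK_{jj}\le\sum_{k\le\ell}a_kw_k+\sum_{k>\ell}a_k\frac{W_k^2}{w_k}+\sum_{j=2}^d\Gamma_j, \tag{A.3}
$$
where
$$
\Gamma_j=\sum_{k<j}\Big[\frac{a_j-a_k^-}{w_k}\phi_{jk}\tilde\phi_{jk}-a_k^-(\phi_{jk}+\tilde\phi_{jk})\Big]-a_{j-1}^+\sum_{k<j-1}\phi_{jk}.
$$
Equality holds in (A.3) for $K^{(m)}$ with $m\in\{\ell,\ell+1\}\cap\{1,\dots,d\}$.

By (3) and (4), the rows $(\phi_{jk})_{k<j}$ and $(\tilde\phi_{jk})_{k<j}$ lie in the simplex with vertices $0,W_je_1,\dots,W_je_{j-1}$. Label these vertices $0,1,\dots,j-1$. The function $\Gamma_j$ is affine in each of the two rows. It vanishes at the pair of vertices $(0,0)$. At a pair with unequal labels it is nonpositive, and it is negative there if $j\le\ell+1$. At $(k,k)$ with $k\geq1$ its value is
$$
g_k=W_j^2\,\frac{a_j-a_k^-}{w_k}-2W_ja_k^--W_ja_{j-1}^+\mathbb 1_{\{k<j-1\}}.
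$$
We determine the best pairs in three cases.

- If $j\le\ell$, all $g_k$ are negative. The only best pair is $(0,0)$.
- If $j=\ell+1$ and $g_k\ge0$ for some $k<\ell$, then $a_j>a_k^->a_\ell^-$. Together with $w_k\ge w_\ell$ this gives $g_\ell>g_k$. The best pairs are among $(0,0)$ and $(\ell,\ell)$.
- If $j\ge\ell+2$, then $g_{j-1}=W_j^2a_j/w_{j-1}>0$. For $k<j-1$ we have $w_k\ge w_{j-1}$, and either $a_k^->0$ or $a_{j-1}>0$. So $g_k<g_{j-1}$, and the only best pair is $(j-1,j-1)$.

Any choice of a best pair for every $j$ gives the arrays $\phi,\tilde\phi$ of $K^{(\ell)}$ or $K^{(\ell+1)}$. Since (A.3) is an equality there, the maximum of its right side is $\max_m\Lambda_m(a)$, and the corresponding index lies in $I(a)$.

It remains to show that the loss is at least linear. Let $\pi,\tilde\pi$ be the barycentric coordinates of the two rows. Then $\Gamma_j$ is the average of its values at pairs of vertices, with weights $\pi_k\tilde\pi_{k'}$. So $\max\Gamma_j-\Gamma_j\ge c\eta$, where $\eta$ is the total weight of the pairs that are not best. Some best pair $(k,k)$ has $\pi_k\ge1-\eta$. Also $\pi_k(1-\tilde\pi_k)\le\eta$, which gives $\tilde\pi_k\ge1-2\eta$. Both rows are thus within $O(\eta)$ of the vertex $k$. By (3) and (5), $K$ is a Lipschitz function of $\phi,\tilde\phi$ on these simplices, and the claim follows. ∎

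For fixed $m$, let $s(K)\in\mathbb R^{d(d-1)}$ list those fluxes that vanish at $K^{(m)}$, regarded as linear functions of $K\in\mathbb R^{d\times d}$. Let $\rho=(\mu_{k+1}/\mu_k)_{k<d}$.

**Lemma A.1.** There are analytic maps $K(s,\rho)$ and $y(s,\rho)$ near $(0,0)$, with $K(0,0)=K^{(m)}$, $y(0,0)=y^{(m)}$, and $s(K(s,\rho))=s$, that have the following properties.

(i) For small $s\ge0$, $K(s,0)$ is a flux matrix with $\omega=w$.

(ii) For small $s\ge0$ and small $\varepsilon$, the flux matrix $K(s,\rho)$ and the stocks $y_j(s,\rho)/\mu_j$ define a model in $\mathcal M(f)$.

(iii) For small $\varepsilon$, every model in $\mathcal M(f)$ whose flux matrix lies in a fixed small neighborhood of $K^{(m)}$ arises in this way.

*Proof.* For $j\le k$ put $\rho_{jk}=\rho_j\cdots\rho_{k-1}$, with $\rho_{jj}=1$. The first two equations of (6) are equivalent to
$$
(KR)_{jk}=\rho_{jk}y_jR_{jk}\ \ (j\le k),\qquad y_jR_{jk}=\rho_{kj}(KR)_{jk}\ \ (j>k),\qquad R\mathbf 1=\mathbf 1. \tag{A.4}
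$$
These are $d^2+d$ polynomial equations for $(R,y)$, and they remain meaningful at $\rho=0$. There, for flux matrices near $K^{(m)}$, they are solved by $R=U$ and $y_j=\alpha_j/U_{jj}$. At $K^{(m)}$ this gives $y=y^{(m)}$.

Let $(\dot R,\dot y)$ solve the homogeneous linearization at this point. Then $\dot R$ is upper triangular, $K^{(m)}\dot R$ is lower triangular, and $\dot R\mathbf 1=0$. The uniqueness in Lemma 2 gives $\dot R=0$, and the equations with $j=k$ give $\dot y=0$. By the implicit function theorem, $(R,y)$ is locally a unique analytic function of $(K,\rho)$. Put $\Psi(K,\rho)=R^TK^T\mathbf 1$. Since $U$ is continuous, $\Psi(K,0)=\omega(K)$ for flux matrices near $K^{(m)}$.

The nonzero fluxes of $K^{(m)}$ lie on a tree with $d$ edges, whose vertices are the compartments and the environment. A balanced flow on a tree is equal in the two directions of each edge. So the kernel of $s(\cdot)$ has dimension $d$, and $s(\cdot)$ is onto. On this kernel, $\Psi(\cdot,0)$ has the smooth local right inverse $\omega\mapsto K^{(m)}(\omega)$. Hence $K\mapsto(s(K),\Psi(K,0))$ has an invertible derivative at $K^{(m)}$. We obtain $K(s,\rho)$ by solving $s(K)=s$ and $\Psi(K,\rho)=w$.

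For small $s\geq0$ all fluxes are nonnegative, which gives (i). For (ii), put $B=-K^TX^{-1}$ and $u=K^T\mathbf 1$. All of (6) holds, so
$$
u^Te^{tB^T}\mathbf 1=u^TRe^{-tD}\mathbf 1=\sum_kw_ke^{-\mu_kt}.
$$
For (iii), Proposition 2(i) and Lemma 2 show that $R$ and $y_j=(KR)_{jj}/R_{jj}$ are close to their values at $(K^{(m)},0)$. Local uniqueness in the two applications of the implicit function theorem then gives the claim. ∎

*Proof of Theorem 3.* Put $L=\log(1/\varepsilon)$ and $A=\max_j|a_j|$. The gaps $a_{k+1}-a_k$ lie in $[L,pL]$, so $A\ge L/2$.

**Step 1. Location of the maximizers.** Take any sequence of admissible rates with $\varepsilon\to0$, any units, and corresponding MaxEnt models. Along a subsequence, $a/A\to\bar a$ and $K\to\bar K$. The vector $\bar a$ is nonzero. Since the gaps are comparable, it is constant or strictly increasing. By Proposition 2(i) and Lemma 2, $\bar K$ is a flux matrix with $\omega(\bar K)=w$.

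Divide (A.1) by $A$ and compare with the $d$ models given by $s=0$ in Lemma A.1. In the limit, $\sum_j\bar a_j\bar K_{jj}\ge\max_m\Lambda_m(\bar a)$. Proposition A.1 gives $\bar K=K^{(m)}$ for some $m\in I(\bar a)$.

**Step 2. Local uniqueness.** In the coordinates of Lemma A.1 for this $m$,
$$
\mathbb H_\xi=-\sum_is_i\log s_i+\Theta(s),\qquad \Theta(s)=\Phi_m(s,\rho)+\sum_ja_jK_{jj}(s,\rho),
$$
where $\Phi_m$ is analytic and does not depend on $\xi$. By Proposition A.1 and Lemma A.1(i), all partial derivatives of $\sum_j\bar a_jK_{jj}(s,0)$ at $s=0$ are negative. Far along the subsequence, we therefore have $\partial_i\Theta\le-cA$ on a fixed neighborhood of $0$.

At a maximizer, either $s_i=0$ or $\log s_i=\partial_i\Theta-1$. So the maximizer lies in the cube $0\le s_i\le e^{-cA}$. On this cube, the Hessian of $-\sum_i s_i\log s_i$ is at most $-e^{cA}I$, while that of $\Theta$ is $O(A)$. Hence $\mathbb H_\xi$ is eventually strictly concave there. Two sequences of MaxEnt models for the same rates and units that both tend to $K^{(m)}$ thus eventually coincide. With $h_m=\Phi_m(0,0)$, their entropy is
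$$
\mathbb H_\xi=h_m+\Lambda_m(a)+o(1)+O(\varepsilon A). \tag{A.5}
$$
For every $m$, the same formula holds for the model with $s=0$.

The original sequence was arbitrary. Consequently, uniformly in the rates and in $\xi$, every MaxEnt model satisfies (9) and (A.5) for some $m$, which we call its *type*. For small $\varepsilon$ and each $\xi$, there is at most one MaxEnt model of each type.

**Step 3. Order of the types.** Let $M$ and $M'$ be MaxEnt models for units $\xi<\xi'$. Adding their two optimality inequalities and using (1) gives $n(M)\ge n(M')$. By (A.2), $\operatorname{tr}K^{(m)}$ decreases strictly in $m$. For small $\varepsilon$, the type of $M$ is therefore at most that of $M'$.

At $\xi=1/\mu_m$ we have $a_m=0$ and $A\le dpL$. By (A.2), $\Lambda_m(a)$ then exceeds every other $\Lambda_k(a)$ by at least $cL$. By (A.5), only type $m$ occurs at this unit.

The set of units at which type $m$ occurs is closed in $(0,\infty)$, by compactness of $\mathcal M(f)$. These $d$ sets are ordered and cover $(0,\infty)$. They are thus consecutive intervals, with common endpoints $\xi_m\in(1/\mu_m,1/\mu_{m+1})$. This proves (i) and (ii).

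**Step 4. The critical units.** At $\xi_m$ both types $m$ and $m+1$ are optimal, and $A\le dpL$. So (A.5) gives
$$
h_m-h_{m+1}+\Lambda_m(a)-\Lambda_{m+1}(a)=o(1). \tag{A.6}
$$
The number $h_m$ is the value of the first two sums in (A.1) at $(K^{(m)},y^{(m)})$. Keeping only the terms that differ, we obtain
$$
\begin{aligned}
h_m-h_{m+1}={}&-2W_m\log W_m-2q_m\log q_m+2w_m\log w_m+2W_{m+1}\log W_{m+1}\\
&+(W_m+q_m)\Big(1+\log\frac{W_m^2}{w_m}\Big)-w_m(1+\log w_m)\\
&+(q_m-W_{m+1})\Big(1+\log\frac{W_{m+1}^2}{w_{m+1}}\Big).
\end{aligned}
$$
After expanding $\log q_m$, the terms in $\log W_m$ and $\log W_{m+1}$ cancel, and
$$
h_m-h_{m+1}=2q_m\Big(1+\kappa_m\log\frac{w_m}{w_{m+1}}\Big).
$$
Inserting this and (A.2) into (A.6) yields
$$
\log\xi_m=1-\log\mu_m+\kappa_m\log\frac{w_m\mu_m}{w_{m+1}\mu_{m+1}}+o(1),
$$
which is (iii). ∎
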